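# The Gödel Trick as a Universal Solver for Tractable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent on Gödel logic gets stuck in local optima, and the Gödel Trick adds noise to the truth values in the hope of escaping them. We determine what this noise achieves when the optimizer must complete a partial assignment and the constraint may be encoded by any Boolean circuit, with any auxiliary variables. Without noise, no small encoding suffices. We give an explicit linear constraint on $n$ variables such that, for every $\gamma<1/3$ and every encoding of size at most $2^{n^\gamma}$, the probability of ever reaching a solution is at most $2^{-n^\gamma}$. This bound is unconditional. With uniform noise of any amplitude $\delta\in(0,1/2]$, and the same initialization and learning rate, every tractable constraint is solved with an encoding size and a number of steps polynomial in $n$ and $1/\delta$. Hence the Gödel Trick efficiently solves exactly the tractable constraints, and it is exponentially more powerful than its noiseless version. We also show that the polynomial dependence of the size on $1/\delta$ is necessary.

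## 1 Introduction

Neurosymbolic systems often turn a logical constraint into a real-valued function and hand it to a gradient-based optimizer. How much reasoning can such an optimizer perform? A failure on one formula says little, because the same constraint has many encodings with very different landscapes. A satisfactory answer must take all encodings into account.

Gödel logic is a natural setting for this question. Daniele and van Krieken (2025) showed that its signs follow Boolean semantics and that its gradient changes one variable at a time, so that Gradient-based Optimization on Gödel logic (GbOG) is a discrete local search. They identified local optima as its main obstacle and proposed the Gödel Trick (GT), which perturbs the truth values at every step. GT performed far better in their SAT experiments, especially with uniform noise. Their work leaves two questions open. Could a better encoding remove the need for noise? And what can GT provably solve?

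We answer both in the usual setting of knowledge compilation. A constraint is encoded once. The optimizer then receives evidence that fixes some variables, and it must find values for the others. Our contributions are as follows.

(i) We show that GbOG makes irrevocable commitments, which are described by a greedy procedure (Proposition 1).

(ii) We prove that GbOG fails on every encoding of size at most $2^{n^\gamma}$, $\gamma<1/3$, of a constraint that Gaussian elimination solves (Theorem 1). It fails with overwhelming probability, even with unlimited time and even if the encoding contains a circuit for Gaussian elimination.

(iii) We prove that GT solves every tractable constraint on a suitable encoding of polynomial size (Theorem 2), and that it efficiently solves no others (Corollary 2).

For the constraint in (ii) and a fixed learning rate, the smallest encoding that gives success probability $1/2$ has the following size.

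| Noise amplitude | Smallest successful encoding |
|---|---|
| $\delta=0$ | larger than $2^{n^\gamma}$ |
| $2^{-n^\gamma}\le\delta\le 1/n$ | $(1/\delta)^{\Theta(1)}$ |
| $1/n\le\delta\le1/2$ | $n^{O(1)}$ |

Sections 4–6 prove the main results, and Section 7 combines them.

## 2 Background and notation

As in Daniele and van Krieken (2025), Gödel truth values are real numbers, and $\neg,\wedge,\vee$ are interpreted as $-,\min,\max$. The constants $\top,\bot$ have values $\pm\infty$. For a vector $\xi$ of truth values, $\mathcal G(\varphi;\xi)$ is the value of $\varphi$ and $\ell(\xi)$ is the value of a literal $\ell$. If $\xi$ has no zero coordinate, then $\mathcal G(\varphi;\xi)>0$ exactly when the signs of $\xi$ form a model of $\varphi$.

We allow formulas to share subformulas and call them circuits. Gates have two inputs, and the size counts gates and variables. Negations are applied only to variables. By De Morgan's laws, this costs a factor of two in size and preserves $\mathcal G$. We identify a Boolean assignment with its set of true literals. Logarithms are in base two.

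**Definition 1 (Encoding and evidence).** A *constraint* is a satisfiable Boolean function $f$ of $x_1,\dots,x_n$. An *encoding* of $f$ is a circuit $\varphi$, possibly with auxiliary variables, whose models restricted to $x_1,\dots,x_n$ are exactly the models of $f$. *Evidence* is a subset $\rho$ of a model of $f$. Variables that do not occur in $\rho$ are *free*.

**Definition 2 (Tractability).** A literal $\ell$ is *allowed* by a consistent set of literals $\rho$ if $\neg\ell\notin\rho$. A *completion circuit* for $f$ reads the $2n$ bits that say which literals are allowed. It decides whether $\rho$ is contained in a model of $f$, and outputs such a model if there is one. A family of constraints is *tractable* if it has completion circuits of polynomial size.

Examples include Horn formulas, 2-CNFs, linear systems and matching constraints.

**Definition 3 (Run).** Fix a learning rate $\lambda\in(0,1/4]$ and a noise amplitude $\delta\in[0,1/2]$. Draw the coordinates of $\mu^0$ independently and uniformly from $[-1,1]$. At step $t=0,1,\dots$:

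1. Set $\xi^t=\mu^t+\epsilon^t$, where the coordinates of $\epsilon^t$ are independent and uniform in $[-\delta,\delta]$. Overwrite the evidence variables so that the literals of $\rho$ have value $+\infty$.
2. If $\mathcal G(\varphi;\xi^t)>0$, the run *succeeds* and stops.
3. Otherwise, update the free variables by $\mu^{t+1}=\mu^t+\lambda\nabla\mathcal G(\varphi;\xi^t)$.

This is GbOG when $\delta=0$, and GT with uniform noise when $\delta>0$.

Almost surely, the numbers $\mu^0_v+i\lambda+\epsilon^t_v$ with $i\in\mathbb Z$ are nonzero, and those of different variables $v$ have different magnitudes. We assume this throughout. At an unsuccessful step, $\mathcal G(\varphi;\xi^t)$ is finite because $\rho$ extends to a model. It therefore equals $\ell(\xi^t)<0$ for a unique free literal $\ell$, and the equality holds in a neighborhood of $\xi^t$. The step raises $\ell(\mu^t)$ by $\lambda$ and changes no other variable. We say that it *pushes* $\ell$.

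A literal can be pushed only when $\ell(\mu^t)<\delta$. Hence every literal satisfies
$$\ell(\mu^t)\le\max\{\ell(\mu^0),\ \lambda+\delta\}\qquad\text{for all }t.\tag{1}$$

## 3 Related Work

The gradients of fuzzy operators were analyzed by van Krieken, Acar and van Harmelen (2022). For the multilinear SAT objective, Karalias et al. (2026) give sufficient conditions for convergence, exhibit obstructions caused by symmetry, and study particular formula transformations. Our lower bound covers all transformations at once, in the spirit of knowledge compilation (Darwiche and Marquis 2002).

Noise is known to give an exponential speedup for escaping saddle points of certain fixed objectives (Du et al. 2017). In our separation, the noiseless method may choose its own encoding. Our positive result is close in spirit to that of Abbe and Sandon (2020), who show that stochastic gradient descent on a specially designed network can emulate any efficient learning algorithm.

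Two earlier results connect weak forms of inference to monotone circuits. Bessiere et al. (2009) do so for unit propagation, and Ikenmeyer et al. (2019) for hazard-free three-valued evaluation. This connection shows that small encodings must contain traps, and we use it in that way after Corollary 1. It does not show that an optimizer is likely to fall into them. GbOG is not a monotone computation, since it makes commitments when a refutation is *absent* and uses them later. Handling this adaptivity is the main new step in our lower bound.

We use the approximation method of Razborov (1985) with robust sunflowers (Cavalar, Kumar and Rossman 2020), following the presentation of Cavalar et al. (2025). Robust sunflowers under bounded independence are studied by Cavalar et al. (2026) and Sheshadri (2026). Lemma 3 below is an instance of these known techniques.

## 4 From Gödel gradients to irrevocable commitments

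In this section, we show that GbOG keeps a strong initial belief forever unless the circuit refutes it from stronger ones.

**Definition 4 (Refutation).** A set $S$ of literals is *refuted* by $\varphi$ if it contains a complementary pair, or if $\varphi$ evaluates to false when each literal input $\ell$ with $\neg\ell\in S$ is set to false and every other literal input is set to true.

For consistent $S$, this says that $\varphi$ is false in Kleene's three-valued logic.

**Lemma 1.** *Let $\varphi$ have size $s$.*

*(a) Being refuted is a monotone function of $S$, computed by a monotone circuit with $O(s)$ gates.*

*(b) No subset of a model of $\varphi$ is refuted.*

*(c) For $h>0$, we have $\mathcal G(\varphi;\xi)\le-h$ if and only if $\{\ell:\ell(\xi)\ge h\}$ is refuted. The same holds with both inequalities strict.*

*Proof.* For (a), exchange $\wedge$ with $\vee$ and $\top$ with $\bot$, and feed the input $\ell$ with the bit $[\neg\ell\in S]$. Detecting complementary pairs takes $O(s)$ further gates. For (b), the evaluation in Definition 4 sets every literal of the model to true. For (c), the maps $z\mapsto[z>-h]$ and $z\mapsto[z\ge-h]$ commute with $\min$ and $\max$. ∎

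Call a variable $v$ *heavy* if $|\mu^0_v|>\lambda+3\delta$. Let $\ell_1,\dots,\ell_H$ be the initially true literals of the heavy variables, in decreasing order of $h_j=\ell_j(\mu^0)$. This list includes evidence variables and does not depend on $\rho$. Call $\mu^0$ *separated* if the magnitudes of any two coordinates differ by more than $2\delta$. For $\delta=0$, this holds almost surely.

**Definition 5 (Transcript).** Let $S$ be a set of literals over $x_1,\dots,x_n$, and let $K_0=\emptyset$. For $j=1,\dots,H$, *reject* $\ell_j$ if $S\cup K_{j-1}\cup\{\ell_j\}$ is refuted, and set $K_j=K_{j-1}$. Otherwise, *keep* it and set $K_j=K_{j-1}\cup\{\ell_j\}$. The *transcript* $\tau(S)\in\{0,1\}^H$ has a one in each rejected position.

**Proposition 1.** *Let $\mu^0$ be separated. In a run with evidence $\rho$, the variables of the literals kept for $S=\rho$ are never updated. In particular, any model found by the run contains $\rho\cup K_H$.*

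*Proof.* Suppose not, and consider the first step that updates the variable of a kept literal $\ell_j$. Let $h=\ell_j(\xi^t)$, so that $|h-h_j|\le\delta$ and $h>0$. The pushed literal must be $\neg\ell_j$, and $\mathcal G(\varphi;\xi^t)=-h$. By Lemma 1(c), the set
$$W=\{\ell:\ell(\xi^t)>h\}$$
is not refuted, while $W\cup\{\ell_j\}$ is.

The set $W$ contains $\rho$. It also contains $K_{j-1}$, since each literal of $K_{j-1}$ either belongs to $\rho$ or still has its initial value, which exceeds $h_j+2\delta$.

Conversely, let $\ell\in W$ be free. Then $\ell(\mu^t)>h_j-2\delta>\lambda+\delta$, so (1) gives $\ell(\mu^0)>h_j-2\delta$. By separation, $\ell=\ell_i$ for some $i<j$. This literal was kept, because $\rho\cup K_{i-1}\cup\{\ell_i\}\subseteq W$ is not refuted.

Thus $W=\rho\cup K_{j-1}$. But then $\ell_j$ was rejected, a contradiction. ∎

For example, $(A\vee B)\wedge\neg B$ does not refute $\{\neg A\}$, although no model contains $\neg A$. If $\neg A$ is first in the list, it is kept forever. This accounts for the cycle that Daniele and van Krieken observe on this formula.

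**Corollary 1.** *GbOG on $\varphi$ succeeds with probability one for every evidence if and only if $\varphi$ refutes every set of literals that is contained in no model of $\varphi$.*

*Proof.* Suppose $S$ is neither refuted nor contained in a model. With positive probability, the list of heavy literals begins with $S$. For empty evidence, all of $S$ is then kept, and the run fails.

Now suppose there is no such set. Consider a step with value $-h<0$ that pushes $\ell$, and let $W$ be the set of literals with value above $h$. By Lemma 1(c), $W$ is not refuted and $W\cup\{\neg\ell\}$ is. Hence some model contains $W\cup\{\ell\}$. After the step, all literals with value at least $h$ belong to this set, so the new value exceeds $-h$. The value therefore increases strictly. By (1), only finitely many states are reachable, so the run succeeds. ∎

Consider one row of a $k\times k$ Sudoku, whose models are the permutation matrices. An encoding with the property in Corollary 1 gives a monotone circuit for bipartite perfect matching: test that the negations of the missing edges are not refuted. Such circuits have size at least $2^{k^{1/3-o(1)}}$ (Cavalar et al. 2025). This only rules out success with probability one. The next section rules out success with any noticeable probability.

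## 5 Noiseless optimization on arbitrary encodings

Let $q$ be a large power of two, $n=q\log q$, and $k=\lceil n^{2/3}\rceil$. The constraint $\mathrm{RS}_n$ says that $x_1,\dots,x_n$ list the values of a polynomial of degree less than $k$ at all points of $\mathbb F_q$, each written in a fixed basis over $\mathbb F_2$. Its models are the words of a Reed–Solomon code. They form a linear space over $\mathbb F_2$, so $\mathrm{RS}_n$ is tractable.

Let $X$ be a uniformly random model. The *random evidence* $\rho$ contains each literal of $X$ independently with probability
$$p=n^{-1/3}\log^3n.$$
By interpolation, any $k$ coordinates of $X$ are independent and uniform. Distinct models differ in at least $q-k\ge q/2$ coordinates. Hence, for large $n$,
$$\Pr[\text{a model other than }X\text{ contains }\rho]\le q^ke^{-pq/2}\le2^{-n^{2/3}}.\tag{2}$$

**Theorem 1.** *Fix $\gamma\in(0,1/3)$, and let $n$ be large enough in terms of $\gamma$. Let $\varphi$ be any encoding of $\mathrm{RS}_n$ of size $s\le2^{n^\gamma}$. The probability that a run on $\varphi$ with random evidence ever succeeds is at most*
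$$2^{-n^\gamma}+2s^2\delta.$$

We will show that success forces the sparse set $\rho$ to have the same transcript as the whole model $X$, and that this is very unlikely for a small circuit.

### 5.1 Transcripts and monotone circuits

Individual bits of the transcript need not be monotone in the evidence. However, the whole transcript is monotone in the lexicographic order.

**Lemma 2.** *Let $\varphi$ be an encoding of $f$ of size $s$, and let $\mu^0$ be separated.*

*(a) If a run with evidence $\rho$ finds a model whose restriction to $x_1,\dots,x_n$ is $x$, then $\tau(\rho)=\tau(x)$.*

*(b) For a model $x$ of $f$, the transcript $\tau(x)$ determines $x$ on the heavy variables.*

*(c) For each $\beta\in\{0,1\}^H$, the function $S\mapsto[\tau(S)\ge_{\rm lex}\beta]$ has a monotone circuit with $O(s^2)$ gates.*

*Proof.* **Part (a).** Suppose the transcripts agree before position $j$. If $\ell_j$ is rejected for $\rho$, it is rejected for $x\supseteq\rho$. If it is kept for $\rho$, then $x\cup K_j$ lies in the model found, by Proposition 1. By Lemma 1(b), it is also kept for $x$.

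**Part (b).** The set $x$ is not refuted, so none of the sets $x\cup K_j$ is. A literal $\ell_j$ over $x_1,\dots,x_n$ is therefore kept if it belongs to $x$. Otherwise, it creates a complementary pair and is rejected.

**Part (c).** Let $c_j(S)$ indicate that
$$S\cup\{\ell_i:i<j,\ \beta_i=0\}\cup\{\ell_j\}$$
is refuted. Each $c_j$ has a monotone circuit with $O(s)$ gates. If $\tau(S)$ agrees with $\beta$ before position $j$, then its $j$-th bit is $c_j(S)$. Thus $\tau(S)$ and $(c_1(S),\dots,c_H(S))$ compare with $\beta$ in the same way. The comparison is computed by $E_1$, where $E_{H+1}=\top$ and
$$E_j=\begin{cases}c_j\wedge E_{j+1}&\text{if }\beta_j=1,\\ c_j\vee E_{j+1}&\text{if }\beta_j=0.\end{cases}$$
Since $H\le s$, this takes $O(s^2)$ gates. ∎

### 5.2 Approximation on sparse evidence

We use two published results. In both, $c_*$ is an absolute constant and $0<\alpha\le1/2$.

**Robust sunflower lemma** (Rao 2020, building on Alweiss et al. 2021). Every family of at least $(c_*\log(j/\alpha))^j$ sets of size $j\ge1$ has a subfamily of at least two sets, with intersection $\sigma$, that has the following property. With probability at least $1-\alpha$, a uniformly random subset of the ground set contains a *petal* $\sigma'\setminus\sigma$, for some $\sigma'$ in the subfamily.

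**Bazzi's theorem** (Bazzi 2009). If $k\ge c_*\log^2(m/\alpha)$, then the probability of satisfying a DNF with at most $m$ terms under a $k$-wise uniform distribution is within $\alpha$ of its probability under the uniform distribution.

A *term* is a consistent set of literals over $x_1,\dots,x_n$. Set
$$w=\lfloor n^{1/3}/\log^5n\rfloor,\qquad r=\frac1{2p},\qquad\alpha=(2n+1)^{-3w}.$$
There are at most $(2n+1)^{2w}$ terms of size at most $2w$. For large $n$, we have $r\ge c_*\log(2w/\alpha)$ and $k\ge c_*\log^2((2n+1)^{2w}/\alpha)$.

**Lemma 3.** *Let $C$ be a monotone circuit with $g$ gates that takes a set of literals over $x_1,\dots,x_n$ as input. There is a family $\mathcal T$ with at most $r^j$ terms of each size $j$ such that, except with probability $2g2^{-w}$ over $(X,\rho)$, both of the following hold.*

*(a) If $C(\rho)=1$, then $\rho$ contains a term of $\mathcal T$.*

*(b) If $X$ contains a term of $\mathcal T$, then $C(X)=1$.*

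*Proof.* We construct such a family for each gate, using terms of size at most $w$.

**Base case.** An input $\ell$ receives $\{\{\ell\}\}$. The constants $\top$ and $\bot$ receive $\{\emptyset\}$ and $\emptyset$.

**Inductive step.** For a disjunction, take the union of the two families. For a conjunction, take all consistent unions of one term from each. Both operations preserve (a) and (b).

While some size $j$ has more than $r^j$ terms, apply the robust sunflower lemma and replace the resulting subfamily by its intersection. Each replacement shrinks the family, so there are at most $(2n+1)^{2w}$ of them. Finally, delete all terms of size greater than $w$.

**Error of a replacement.** A replacement preserves (a). It also preserves (b) whenever $X$ contains a petal.

A uniformly random set of literals contains a petal with probability at least $1-\alpha$. Turn this set into a uniform assignment one variable at a time, replacing its intersection with $\{x_i,\neg x_i\}$ by a single random literal. With the other variables fixed, the event of containing a petal is constant, or requires one specified literal of $x_i$, or requires at least one of the two. It never requires both, since petals are consistent. In each case, its probability does not decrease.

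By Bazzi's theorem, $X$ therefore contains a petal with probability at least $1-2\alpha$. The replacements at one gate have total error at most $2\alpha(2n+1)^{2w}\le2^{-w}$.

**Error of the deletion.** The deletion preserves (b). A fixed term of size $j$ lies in $\rho$ with probability at most $p^j$. So (a) is preserved except with probability $\sum_{j>w}(rp)^j=2^{-w}$.

Summing over the gates proves the lemma. ∎

### 5.3 The lower bound

There are too many transcripts to approximate a circuit for each of them. We instead approximate circuits for their quantiles.

**Proposition 2.** *Let $\varphi$ be an encoding of $\mathrm{RS}_n$ of size $s$. Fix a separated $\mu^0$ for which at least $w$ of $x_1,\dots,x_n$ are heavy. Then*
$$\Pr[\tau(\rho)=\tau(X)]\le O(s^22^{-w/2})+2^{-\Omega(w/\log n)}.$$

*Proof.* Since $w\le k$, Lemma 2(b) shows that each value of $\tau(X)$ has probability at most $2^{-w}$. Let $\eta=2^{-w/2}$. Partition $\{0,1\}^H$ into consecutive lexicographic intervals $I_1<I_2<\cdots$, closing an interval as soon as its probability
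$$P_i=\Pr[\tau(X)\in I_i]$$
reaches $\eta$. There are at most $2/\eta$ intervals, and $P_i\le2\eta$ for each of them.

Let $C_i(S)=[\tau(S)\ge_{\rm lex}\min I_i]$. By Lemmas 2(c) and 3, there are families $\mathcal T_i$ for which both conclusions of Lemma 3 hold for all $i$, except with probability
$$(2/\eta)\cdot O(s^2)2^{-w}=O(s^22^{-w/2}).$$
For a term $\sigma\in\bigcup_i\mathcal T_i$, let $i(\sigma)$ be the largest $i$ with $\sigma\in\mathcal T_i$.

Suppose those conclusions hold and $\tau(\rho)=\tau(X)\in I_i$. Then $C_i(\rho)=1$, so $\rho$ contains some $\sigma\in\mathcal T_i$. As $\sigma\subseteq X$, we also have $C_{i(\sigma)}(X)=1$. This gives $i(\sigma)\le i$, and hence $i(\sigma)=i$.

We have found a term with $\sigma\subseteq\rho$ and $\tau(X)\in I_{i(\sigma)}$. Given $X$, the event $\sigma\subseteq\rho$ has probability at most $p^{|\sigma|}$. The probability that such a term exists is therefore at most
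$$\sum_\sigma p^{|\sigma|}P_{i(\sigma)}.\tag{3}$$

We bound the contribution of the terms of size $j$ in two ways. There are at most $(2n)^j$ of them, which gives $2\eta(2n)^j$. Grouping them by $i(\sigma)$ gives $\sum_iP_i(rp)^j=2^{-j}$. Use the first bound up to $j_0=\lfloor w/(4\log(2n))\rfloor$ and the second beyond it. Then (3) is at most
$$4\eta(2n)^{j_0}+2^{-j_0}\le4\cdot2^{-w/4}+2^{-j_0}.$$
This proves the proposition. ∎

*Proof of Theorem 1.* Two initial magnitudes are within $2\delta$ of each other with probability at most $4\delta$. Thus $\mu^0$ is separated except with probability $2s^2\delta$.

We may assume $2s^2\delta<1$. Since $s\ge n$, this gives $\lambda+3\delta\le1/2$, so the variables are independently heavy with probability at least $1/2$. At least $w$ of $x_1,\dots,x_n$ are then heavy, except with probability $2^{-\Omega(n)}$.

For every remaining $\mu^0$, Lemma 2(a) shows that success implies either the event in (2) or $\tau(\rho)=\tau(X)$. By Proposition 2, the success probability is at most
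$$2s^2\delta+2^{-\Omega(n)}+2^{-n^{2/3}}+O(s^22^{-w/2})+2^{-\Omega(w/\log n)}.$$
Since $n^\gamma=o(w/\log n)$, the last four terms sum to at most $2^{-n^\gamma}$. ∎

**Remark 1.** For $\delta=0$, the proof applies to every fixed schedule of learning rates in $(0,\lambda]$. It also applies to every initialization that has a density, is independent of $(X,\rho)$, and makes at least $n^{1/3}$ of $x_1,\dots,x_n$ heavy. Designing the initial values of the auxiliary variables therefore does not help. By a union bound, neither do $o(2^{n^\gamma})$ restarts.

## 6 The Gödel Trick on tractable constraints

**Theorem 2.** *Let $f$ have a completion circuit of size $c$, and let $\delta\in(0,1/2]$, $\lambda\in(0,1/4]$ and $\kappa\in(0,1)$. There is an encoding of $f$ of size*
$$O(c)+\left(\frac{n}{\delta\lambda\kappa}\right)^{O(1)}$$
*on which, for every evidence, the run succeeds within $(n/(\delta\lambda\kappa))^{O(1)}$ steps with probability at least $1-\kappa$.*

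The completion circuit must be told which literals are allowed, that is, which literals are *not* contradicted by the evidence. We store this information in blocks of auxiliary variables. The blocks are written by the gradient of an unsatisfiable subcircuit, whose value stays in a narrow band. Noise occasionally moves a block variable into that band, and the variable is then pushed only if its block describes the evidence correctly.

### 6.1 The encoding

Let $u=c_0\delta\lambda\kappa/n$, where $c_0>0$ is a sufficiently small absolute constant. Set
$$M=\lceil u^{-3}\rceil,\qquad m=4nM,\qquad g=\frac{u}{m(3m+3)},$$
$$T=\left\lceil\frac{8(2m/\lambda+1)}{g\kappa}\right\rceil,\qquad N=\left\lceil\frac{T}{u^3g^2}\right\rceil.$$
The numbers $M,m,1/g,T,N$ are all at most $u^{-O(1)}$.

The *height* of a truth value $z$ is $z+1+\delta$, its distance above the lowest value that a free literal can take. The *band* is the interval of heights $[u,u+u/m]$. All values in the band are negative.

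For $0\le d\le2\delta$, the value $\mu^0_v+\epsilon^t_v$ has height at most $d$ with probability $d^2/(8\delta)$. For $-|\mu^0_v+\epsilon^t_v|$, the corresponding probability is $\pi(d)=d^2/(4\delta)$.

**Blocks.** For each of the $2n$ literals $\ell$ over $x_1,\dots,x_n$, introduce two blocks of new variables:
$$A_\ell=\bigwedge_{j=1}^Ma_{\ell,j},\qquad B_\ell=\bigwedge_{j=1}^Mb_{\ell,j}.$$
They are intended to mean "$\ell$ is allowed" and "$\ell$ is not allowed", respectively. The *goals* are the $m$ formulas
$$\ell\wedge a_{\ell,j}\qquad\text{and}\qquad\ell\vee b_{\ell,j}.$$

**Reference values.** Introduce *reference variables* $z_1,\dots,z_N$. Sort the $N$ contradictions $z_j\wedge\neg z_j$ with a sorting network, which uses $O(N^2)$ gates $\wedge$ and $\vee$. For $i=0,\dots,m$, let $d_i=u+(3i+1)g$, and let $R_i$ be the $\lceil N\pi(d_i)\rceil$-th smallest output.

**Reading the evidence.** Let $\psi_{\rm read}$ be the median of the $m$ goals and $R_0,\dots,R_m$, computed by a second sorting network.

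**Solving.** The completion circuit gives a circuit $F$ for $f$, by applying its decision output to total assignments. For each $\ell$, it also gives a circuit stating that $\ell$ is not in the output model. In this circuit, move the negations to the inputs. Then replace the input "$\ell'$ is allowed" by $A_{\ell'}$ and its negation by $B_{\ell'}$, for every $\ell'$. The result $D_\ell$ is a monotone circuit in the blocks. With sharing, $F$ and all the $D_\ell$ use $O(c)$ gates. Define
$$\psi_{\rm solve}=F\wedge\bigwedge_\ell(A_\ell\vee B_\ell)\wedge\bigwedge_\ell(D_\ell\vee\ell),\qquad\varphi=\psi_{\rm read}\vee\psi_{\rm solve}.$$

The circuit $\varphi$ has the required size and does not depend on the evidence.

Given evidence $\rho$, let $x^*$ be the output of the completion circuit. Call $A_\ell$ *live* if $\ell$ is allowed, and call $B_\ell$ live otherwise. The remaining blocks are *dead*, and we use the same words for the variables in the blocks. The *targets* are the live variables, taken as positive literals, and the literals of $x^*$.

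**Lemma 4.** *The circuit $\varphi$ is an encoding of $f$.*

*Proof.* Under a Boolean assignment, all $m+1$ inputs $R_i$ of the median are false, so $\psi_{\rm read}$ is false. Every model of $\varphi$ therefore satisfies $F$. Conversely, take a model $x$ of $f$ as evidence, so that $x^*=x$. Setting the live variables to true and the dead variables to false satisfies $\psi_{\rm solve}$. ∎

### 6.2 The optimization dynamics

**Definition 6 (Regular step).** A step is *regular* if, at $\xi^t$:

(i) both literals of every free $x_i$ have height at least $2u$;

(ii) every dead block has height less than $u$;

(iii) every $R_i$ has height in $(d_i-g,d_i+g]$.

In a regular step, $R_0,\dots,R_m$ lie in the band, with consecutive gaps of at least $g$. Regularity does not depend on the noise drawn for the live variables at that step.

**Lemma 5.** *Consider a regular step, and let $L$ be the smallest value of a target. Then*
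$$\mathcal G(\varphi;\xi^t)=\max\{\mathcal G(\psi_{\rm read};\xi^t),\ L\}.\tag{4}$$
*If the step is unsuccessful, it pushes a target or a literal of a reference variable.*

*Proof.* **The solving part.** View $\psi_{\rm solve}$ as a monotone circuit in the blocks and the literals over $x_1,\dots,x_n$. It is true when exactly the live blocks and the literals of $x^*$ are true. Since thresholding commutes with $\min$ and $\max$, its value is at least $L$.

Let $\theta$ be the largest value of a dead block. Each conjunct $A_\ell\vee B_\ell$ has value at most the maximum of $\theta$ and its live block. For $\ell\in x^*$, the circuit $D_\ell$ is false when exactly the live blocks are true, so its value is at most $\theta$. Hence $D_\ell\vee\ell$ has value at most $\max\{\theta,\ell(\xi^t)\}$. Altogether,
$$L\le\mathcal G(\psi_{\rm solve};\xi^t)\le\max\{\theta,L\}.$$

**The reading part.** The median lies between $R_0$ and $R_m$. It is therefore in the band and above $\theta$, which proves (4).

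If $\ell$ is allowed, it lies above the band. Then $\ell\vee b_{\ell,j}$ is above the band, and $\ell\wedge a_{\ell,j}$ equals $a_{\ell,j}$ unless both are above the band. If $\ell$ is not allowed, it has value $-\infty$. Then $\ell\wedge a_{\ell,j}$ has value $-\infty$, and $\ell\vee b_{\ell,j}$ equals $b_{\ell,j}$.

Thus a goal is in the band exactly when its block variable is live and in the band, and in that case the two have the same value. The median is therefore the value of a live variable or of a reference literal. The pushed literal is the unique literal with value (4), so the second claim follows. ∎

Call a step *useful* if it succeeds or pushes a target.

**Lemma 6.** *Condition on the past and on the current noise of all variables that are not live. If the step is regular, it is useful with probability at least $g/2$.*

*Proof.* Each live variable falls in the band with probability at most $u/(2\delta m)$. With probability at least $1/2$, none does.

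**Case 1: every live variable $v$ has $\mu^t_v>-1+u$.** No live variable can fall below the band. With probability at least $1/2$, all targets are therefore above it. Then (4) equals $L$, and the step is useful.

**Case 2: some live variable $v$ has $\mu^t_v\le-1+u$.** By (1), we have $\mu^t_v\ge-1$. So the height of $\xi^t_v$ is uniform on an interval of length $2\delta\le1$ that contains the band.

With probability at least $1/2$, no other live variable is in the band. Condition on any such outcome of their noise, and let $i$ of the other $m-1$ goals lie below the band. With probability at least $g$, the value $\xi^t_v$ lies strictly between $R_{m-i-1}$ and $R_{m-i}$. Exactly $m$ inputs of the median are then below it, so the median equals $\xi^t_v$. Since $L\le\xi^t_v<0$, equation (4) shows that the step pushes $v$. ∎

**Lemma 7.** *With probability at least $1-3\kappa/4$, every step $t<T$ that the run executes is regular.*

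*Proof.* Draw all noise vectors in advance. We bound the failure probability of three events that concern only $\mu^0$ and the noise.

**Free variables.** Except with probability $2un\le\kappa/4$, all of $x_1,\dots,x_n$ have initial magnitude at most $1-2u$. Since $\lambda+\delta\le3/4$, inequality (1) preserves this bound. This gives (i) at every step.

**Reference variables.** At most $T$ variables are updated in the first $T$ steps. Hence the number of contradictions $z_j\wedge\neg z_j$ with height at most $d$ at $\xi^t$ is within $T$ of the same count at $\mu^0+\epsilon^t$. The latter count is binomial with parameters $N$ and $\pi(d)$.

On the band, $\pi'(d)\ge u$, so $\pi(d_i\pm g)$ differs from $\pi(d_i)$ by at least $ug$. Also, $T+1\le Nug/2$. Condition (iii) therefore holds unless the binomial count at some $d_i-g$ exceeds its mean by $Nug/2$, or the count at some $d_i+g$ falls that far below its mean. By Hoeffding's inequality, the total probability of this is at most
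$$2(m+1)T\,e^{-Nu^2g^2/2}\le2(m+1)T\,e^{-1/(2u)}.$$

**Blocks.** At $\mu^0+\epsilon^t$, each block variable has height less than $u$ with probability $u^2/(8\delta)\ge u^2/4$. So every block contains such a variable for every $t<T$, except with probability
$$4nT\,e^{-Mu^2/4}\le4nT\,e^{-1/(4u)}.$$

The last two bounds are at most $\kappa/4$ when $c_0$ is small, because $n,m,T,1/\kappa$ are all at most $u^{-O(1)}$.

Suppose all three events hold, and argue by induction on $t$. If the earlier steps were regular, Lemma 5 shows that no dead variable has been updated. The third event then gives (ii), so step $t$ is regular. ∎

*Proof of Theorem 2.* While the steps are regular, the negation of a target is never pushed. A free target starts at a value of at least $-1$ and is pushed only when its unperturbed value is below $\delta$. It is thus pushed at most $2/\lambda$ times. There are at most $m$ targets, so an initial sequence of regular steps contains at most $2m/\lambda+1$ useful steps.

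Let $Z_t$ be the event that steps $0,\dots,t$ are all executed and regular. These events are decreasing, so Lemma 6 gives
$$\frac g2\,T\Pr[Z_{T-1}]\le\sum_{t<T}\Pr[Z_t\text{ holds and step }t\text{ is useful}]\le\frac{2m}\lambda+1.$$
Hence $\Pr[Z_{T-1}]\le\kappa/4$. If the run does not succeed within $T$ steps, then either $Z_{T-1}$ holds or one of these steps is not regular. By Lemma 7, this has probability at most $\kappa$. ∎

## 7 The computational value of noise

**Corollary 2.** *Fix $\delta\in(0,1/2]$ and $\lambda\in(0,1/4]$. A family of constraints is tractable if and only if it has polynomial-size encodings on which, for every evidence, GT succeeds within polynomially many steps with probability at least $1/2$. The same statement is false for GbOG.*

*Proof.* Theorem 2 gives the forward direction, and Theorem 1 gives the claim about GbOG.

For the converse, a run of $T$ steps on an encoding of size $s$ is determined by the signs of the numbers $\mu^0_v+i\lambda+\epsilon^t_v$, with $|i|,t\le T$, and by comparisons of their magnitudes across different variables. The probability that any of these comparisons has margin less than $\zeta$ is $O(s^2T^3\zeta)$. A simulation with $O(\log(sT))$ bits of precision thus reproduces the run with probability at least $3/4$, and finds a model with probability at least $1/4$.

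Repeat the simulation $O(n)$ times, and check each proposed assignment against $\varphi$ and $\rho$. There are at most $3^n$ possible sets $\rho$, so some fixed choice of the random bits works for every evidence. If $\rho$ is in no model, no check passes. This is a completion circuit of polynomial size. ∎

**Corollary 3.** *Fix $\gamma\in(0,1/3)$ and $\lambda\in(0,1/4]$. Let $s(n,\delta)$ be the smallest size of an encoding of $\mathrm{RS}_n$ on which the run succeeds with probability at least $1/2$ for every evidence. For large $n$ and all $\delta\in(0,1/2]$,*
$$\min\left\{2^{n^\gamma},\ \frac1{3\sqrt\delta}\right\}\le s(n,\delta)\le(n/\delta)^{O(1)},$$
*while $s(n,0)>2^{n^\gamma}$.*

*Proof.* The upper bound is Theorem 2 with $\kappa=1/2$. For an encoding that violates either lower bound, Theorem 1 gives an average success probability of at most $2^{-n^\gamma}+2/9<1/2$. ∎

## 8 Conclusions and Future Work

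The local optima of GbOG cannot in general be removed by a small re-encoding. They come from commitments that the optimizer never revises, and on a simple linear constraint these commitments are almost always fatal. An inverse-polynomial amount of noise removes this limitation and gives Gödel optimization the full power of efficient constraint completion.

Three questions remain. Does Theorem 2 hold for CNF encodings, or for encodings without auxiliary variables? Does it hold for logistic noise? Does Theorem 1 have an analogue for Product or Łukasiewicz logic, where thresholding does not commute with the connectives?

### 8.1 Limitations

Theorem 2 concerns what GT can compute in principle. Its encodings contain a completion circuit, depend on $\delta$ and $\lambda$, and have a large polynomial size. It gives no guarantee for a standard encoding. Theorem 1 requires the learning rate to be smaller than many of the initial magnitudes, and it counts a run as successful only when the whole encoding is satisfied. Both theorems concern direct optimization of the truth values, without a neural network that couples them.
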